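\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
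\allowdisplaybreaks

\begin{document}

\title{\bf Near-Optimal Fixed Designs for Estimating Squared-Exponential Length-Scales\\ from Noise-Free Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian process surrogate describes the importance of each input through a length-scale. Experiments suggest that one-factor-at-a-time (OFAT) designs estimate these parameters better than space-filling designs, but they do not show how much room is left for improvement. In this work, we answer that question for noise-free runs of a Gaussian process with the squared-exponential kernel and $p$ continuous factors. Suppose each length-scale is known to within a factor of two. Over all designs with $n\ge p+1$ runs chosen in advance, the minimax mean squared error of the log length-scales is of order $(p/n)^3$, up to a factor $\log^5(4p)$. An OFAT design with one base run and about $n/p$ levels per factor achieves this rate. The lower bound comes with a bound on the whole Fisher information matrix: for every fixed design and all length-scales, its $j$-th largest eigenvalue is at most of order $(n/j)^3\log^5(4p)$. We also give lower bounds of a larger order for well-separated designs and for factors with few levels, including coded qualitative factors.
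\end{abstract}

\section{Introduction}\label{sec:intro}

Expensive computer models are often replaced by Gaussian process (GP) surrogates for prediction, optimization and sensitivity analysis. A common choice is the squared-exponential kernel with a separate length-scale for each factor. The fitted length-scales decide which factors the surrogate treats as important, and hence where an active learning method looks next. They are difficult to estimate when there are many factors and few runs \citep{Tang2026}. The aim of this article is to determine how accurately an initial design can estimate them, and to find a design that comes close to that accuracy.

Spatial statisticians have long known that good designs for covariance parameters differ from good designs for prediction \citep{Zhu2005}. In computer experiments, \citet{Zhang2021} observed that space-filling designs can give poor length-scale estimates. A second line of work starts from factor screening with one-factor-at-a-time (OFAT) designs \citep{Morris1991}. \citet{Xiao2023} introduced maximum OFAT (MOFAT) designs, and \citet{Song2026a} traced their success as initial designs to better estimates of the length-scales. That finding motivated the extension to qualitative factors by \citet{Song2026b}, which is the starting point of this article. See also \citet{Yu2026}. On the theoretical side, \citet{Loh2000} and \citet{Xu2017} analyzed the squared-exponential likelihood on regular grids. Information bounds that hold for all designs have recently been given for Gaussian fields under infill asymptotics in a fixed dimension \citep{Infill2026}.

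These results do not determine the best accuracy as a function of both the run size $n$ and the number of factors $p$. The classical objection to OFAT experiments makes this question pressing. An OFAT design spends only $n/p$ runs on each factor, whereas a factorial design uses every run for every factor. With one factor, $n$ noise-free runs can estimate the log length-scale with mean squared error of order $n^{-3}$. A design that shared its runs perfectly among $p$ factors would therefore beat OFAT by a factor of $p^3$.

In this work, we prove that no design can share its runs in this way. The best possible error is $(p/n)^3$ up to a power of $\log p$, and a simple OFAT design attains this rate. The same design is A-, D- and E-optimal up to the same factor. The comparison is with all configurations of $n$ points, with no condition on their spacing or on the conditioning of their correlation matrix. To our knowledge, this is the first result that gives the optimal dependence on both $n$ and $p$ in this model.

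The result supports the use of OFAT designs for length-scale estimation, and it also suggests a change in how they are built. A MOFAT design changes each factor once at each of $l$ base runs. The design studied here changes each factor $l$ times at one base run. When the base runs are far apart relative to the length-scales, this reduces the error from at least about $l^{-1}$ to $l^{-3}$. All our results assume that the GP model is correct, that the outputs are exact, and that the design is chosen before any output is seen.

The rest of the article proceeds as follows. Section~\ref{sec:background} describes the model and the criteria. Section~\ref{sec:sweep} constructs the design, and Section~\ref{sec:optimal} gives the bounds that hold for all designs. Section~\ref{sec:compare} treats space-filling designs, MOFAT designs and qualitative factors. Section~\ref{sec:conclusion} discusses limitations. Complete proofs are in the supplementary materials at the end.

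\section{Background: length-scales and design criteria}\label{sec:background}

\subsection{The Gaussian process model}

Let $\x\in[0,1]^p$ contain the continuous factors, and let $\z$ contain any other factors. We assume that the output $y(\x,\z)$ is a GP with constant mean $\mu$ and covariance
\begin{equation}\label{eq:model}
\mathrm{Cov}\{y(\x,\z),y(\tilde\x,\tilde\z)\}
=\sigma^2\,Q(\z,\tilde\z)\exp\Big\{-\sum_{k=1}^p\frac{(x_k-\tilde x_k)^2}{\theta_k^2}\Big\}.
\end{equation}
Here $Q$ is a strictly positive definite correlation function that does not depend on $\bth=(\theta_1,\dots,\theta_p)$. It is omitted when all factors are continuous. The Helmert coding of nominal factors in \citet{Song2026b} gives a model of this form.

A \emph{fixed design} $\D$ is a list of $n$ runs $(\x_a,\z_a)$ chosen in advance. The outputs are observed without noise, so repeated runs can be discarded. The correlation matrix $\bR$ of the remaining runs is nonsingular. Throughout, $n\ge p+1$ and
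\[
L=\log_2(4p).
\]
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Information and risk}

With $\beta_k=\log\theta_k$, the Fisher information matrix $\I=\I(\D,\bth)$ has entries
\begin{equation}\label{eq:fisher}
\I_{jk}=\frac12\tr\Big(\bR^{-1}\frac{\partial\bR}{\partial\beta_j}\bR^{-1}\frac{\partial\bR}{\partial\beta_k}\Big).
\end{equation}
This is the information when $\mu$ and $\sigma^2$ are known. Write $\lambda_1(\I)\ge\dots\ge\lambda_p(\I)$ for its eigenvalues. The E-, A- and D-criteria, which are to be maximized, are the three terms of
\begin{equation}\label{eq:criteria}
\lambda_p(\I)\le p/\tr(\I^{-1})\le(\det\I)^{1/p}.
\end{equation}

A large information matrix does not by itself guarantee a good estimator from a small design. We therefore also study the finite-sample error. Fix any $\theta_0>0$, let $\Theta=[\theta_0,2\theta_0]^p$, and define
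\[
\Risk(\D)=\inf_{\hat\bth}\ \sup_{\bth\in\Theta,\ \mu\in\R,\ \sigma>0}\ 
\frac1p\sum_{k=1}^p\E(\log\hat\theta_k-\log\theta_k)^2 .
\]
The infimum is over all estimators. The value $\theta_0$ may depend on $n$ and $p$. Our lower bounds remain valid when $\mu$, $\sigma^2$ and $Q$ are known, and our estimator uses none of them.

\section{OFAT sweeps for continuous factors}\label{sec:sweep}

We first describe the design. It is a standard OFAT plan in the sense of \citet{Daniel1973}, with several levels for each factor. Let $\e_k$ be the $k$-th coordinate vector.

\begin{definition}
For an integer $l\ge1$, let $h=\min\{1/l,\theta_0/\sqrt l\}$. The \emph{sweep design} holds $\z$ fixed and consists of the base run $\mathbf 0$ and the runs $ih\e_k$, for $i=1,\dots,l$ and $k=1,\dots,p$. The $l+1$ runs on the $k$-th axis form the $k$-th \emph{sweep}.
\end{definition}

The design has $lp+1$ runs. Its efficiency comes from the conditional variances along a sweep. Given the first $i$ outputs, the next one has variance $\sigma^2d_i$, where
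\begin{equation}\label{eq:innovation}
d_i=\prod_{j=1}^i\big(1-e^{-2jh^2/\theta_k^2}\big).
\end{equation}
This formula is known from work on regular grids \citep{Loh2000}. For small $h$, the variance $d_i$ is nearly proportional to $\theta_k^{-2i}$. The $i$-th run thus carries information of order $i^2$, and the sweep carries information of order $l^3$. The next result makes this precise.

\begin{proposition}\label{prop:sweep}
Under model \eqref{eq:model}, the sweep design has the following properties.
\begin{enumerate}
\item[(a)] If $\theta_k\ge\theta_0$ for all $k$, then $\I$ is diagonal and $\I_{kk}\ge l^3/32$.
\item[(b)] There is an estimator $\hat\theta_k$, based on the $k$-th sweep alone, such that
$\E(\log\hat\theta_k-\log\theta_k)^2\le C/l^3$ for all $\bth\in\Theta$, $\mu\in\R$ and $\sigma>0$.
\end{enumerate}
\end{proposition}

The estimator maximizes the restricted likelihood over a grid. Since it treats the sweeps separately, part (b) holds wherever the sweeps are placed. They can be joined end to end as in a strict OFAT plan, or added to a space-filling design.

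\section{Optimality among all fixed designs}\label{sec:optimal}

\subsection{Bounds on information and risk}

We can now state the main result. It allows the runs to lie anywhere in $\R^p$ and places no restriction on the length-scales.

\begin{theorem}\label{thm:information}
Under model \eqref{eq:model}, for every fixed design with $n\ge p+1$ runs and every $\bth\in(0,\infty)^p$,
\[
\lambda_j(\I)\le C L^5\Big(\frac nj\Big)^3,\qquad j=1,\dots,p.
\]
\end{theorem}

For each $j$, the bound is sharp apart from the factor $CL^5$. Indeed, by Proposition~\ref{prop:sweep}(a), sweeping only $j$ factors with $l=\lfloor(n-1)/j\rfloor\ge n/(2j)$ and $\theta_0=\min_k\theta_k$ gives $\lambda_j(\I)\ge(n/j)^3/256$.

Since $(p!)^{1/p}\ge p/e$, the theorem bounds all three criteria in \eqref{eq:criteria} by $CL^5(n/p)^3$. The sweep design with $l=\lfloor(n-1)/p\rfloor$ therefore has E-, A- and D-efficiency at least $c/L^5$ whenever all $\theta_k\ge\theta_0$. This holds even against designs that are chosen with knowledge of $\bth$. The corresponding statement for estimation error is as follows.

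\begin{theorem}\label{thm:minimax}
Under model \eqref{eq:model}, for all $n\ge p+1$ and $\theta_0>0$,
\[
\frac{c}{L^5}\Big(\frac pn\Big)^3\le\inf_{\D}\Risk(\D)\le C\Big(\frac pn\Big)^3,
\]
where the infimum is over all fixed designs with at most $n$ runs. The sweep design with $l=\lfloor(n-1)/p\rfloor$ achieves the upper bound.
\end{theorem}

The lower bound is proved for the Bayes risk under a prior that does not depend on the design. It therefore also applies to random designs generated independently of the outputs.

\subsection{How the runs are divided among directions}

A bound on $\tr\I$ cannot prove these theorems, because placing all runs on one axis already gives a trace of order $n^3$. We have to show that a design can be highly informative in only a few directions. These directions need not be the coordinate axes.

To describe them, let $\V$ be the complex span of the functions $\chi_a(\bxi)=\exp(\mathrm i\,\x_a'\bxi)$, $a=1,\dots,n$, where $\bxi\in\R^p$ is a frequency. For $s>0$, define
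\begin{equation}\label{eq:N}
\|f\|_s^2=\E|f(\bxi)|^2,\qquad
N_s(\bu)=\max_{f\in\V,\ \|f\|_s=1}\ \frac1s\Big|\E\big\{(\bu'\bxi)|f(\bxi)|^2\big\}\Big|,
\end{equation}
where $\bxi\sim\mathcal N(\mathbf 0,sI)$. An element of $\V$ corresponds to a linear combination of the outputs. The seminorm $N_s(\bu)$ measures how far such a combination can move its mean frequency in direction $\bu$. For a unit vector $\bu$, it is helpful to think of $N_s(\bu)^2$ as the highest order of derivative that the design can resolve in that direction. The next result says that these orders add up to little more than $n$.

\begin{proposition}\label{prop:ellipsoid}
For any $n\ge p+1$ points in $\R^p$, there is a positive definite $p\times p$ matrix $\bS$ such that
\[
N_3(\bu)^2\le\bu'\bS\bu\quad\text{for all }\bu\in\R^p,\qquad \tr\bS\le900\,nL^{5/2}.
\]
\end{proposition}

The value $s=3$ is only a normalization. In one dimension, the proposition says that a sum of $n$ exponentials cannot concentrate beyond a distance of order $\sqrt n$ under a Gaussian weight. Bounds of that kind were proved by \citet{Erdelyi2020}. The new point is that all $p$ directions draw on a single budget.

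The proof has two parts. First, a large value of $N_s(\bu)$ forces many linear combinations of the outputs to take part in direction $\bu$. Second, the frequency can be written as a bounded shift plus a Gaussian vector, and the Gaussian part contributes only $O(\log n)$ per run over all directions together. The second part combines the drift representation of \citet{Follmer1985}, as used by \citet{Lehec2013} and \citet{Eldan2018}, with a matrix entropy bound of the type found in \citet{Nayak1999} and \citet{BenAroya2008}. To obtain Theorem~\ref{thm:information}, we then discard the coordinates where $S_{kk}$ is large and the leading eigenvectors of the matrix $(S_{ik}^2)$.

\section{Other designs and other types of factors}\label{sec:compare}

\subsection{Space-filling and MOFAT designs}

The same method gives stronger lower bounds for designs whose runs are well separated. Let $d_{\min}$ and $d_{\max}$ be the smallest and largest Euclidean distances among $\x_1,\dots,\x_n$.

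\begin{proposition}\label{prop:separated}
Assume model \eqref{eq:model} and $n\ge p+1$.
\begin{enumerate}
\item[(a)] If $d_{\min}>0$ and $\theta_0\le nd_{\max}$, then, with $\Gamma=d_{\max}/d_{\min}$,
\[
\Risk(\D)\ge\frac{c\,p}{n\,\Gamma^2\log^4n}.
\]
\item[(b)] Suppose $\D$ consists of $l$ base runs and, for each base run and each $k$, one run that changes only $x_k$, by an amount between $1/3$ and $1$ in absolute value. There is an absolute constant $C_0$ such that, if $\theta_0\le1$ and the base points are at least $C_0\sqrt{\log n}$ apart, then
\[
\Risk(\D)\ge\frac{c\,p}{n\log^2n}.
\]
\end{enumerate}
\end{proposition}

A ball of radius $r$ has volume at most $(2\pi er^2/p)^{p/2}$. The usual covering argument then shows that a maximin distance design in $[0,1]^p$ \citep{Johnson1990} has $\Gamma\le5n^{1/p}$. Under the condition in part (a), its risk is at least $cp/(n^{1+2/p}\log^4n)$. This is worse than the sweep design by a power of $n$ for every fixed $p\ge2$. With $n=p^2$ and $p$ large, the comparison is between about $p^{-1}$ and $p^{-3}$.

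Part (b) has the structure of a MOFAT design. Uniformly random base points meet its separation condition with high probability once $p$ exceeds a large multiple of $\log n$. In that case, spreading the changes over many base runs gives up the cubic rate. This does not affect the value of those base runs for model-free screening, where they reveal interactions that one sweep can miss.

\subsection{Discrete-numeric and qualitative factors}

A sweep needs many levels, and the next result shows that no design can avoid this need.

\begin{proposition}\label{prop:levels}
Under model \eqref{eq:model}, suppose that $x_k$ takes at most $m$ distinct values in a fixed design. Then, for all $\bth$,
\begin{equation}\label{eq:loewner}
-864\,m\,\bR\preceq\frac{\partial\bR}{\partial\beta_k}\preceq864\,m\,\bR .
\end{equation}
Consequently $\I_{kk}\le Cnm^2$, and every estimator of $\log\theta_k$ has mean squared error at least $c/(nm^2)$ at some $\bth\in\Theta$.
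\end{proposition}

The proposition applies to a discrete-numeric factor with $m$ levels. It also applies to each column in the Helmert coding of a nominal factor when that column is given its own length-scale, since such a column takes at most three values. For these parameters, the error cannot decrease faster than $n^{-1}$. For a fixed number of continuous factors in the same model, it can decrease as $n^{-3}$.

\section{Conclusion}\label{sec:conclusion}

This article determines, up to a power of $\log p$, how well a fixed design can estimate the length-scales of a squared-exponential GP from noise-free runs. The optimal error is $(p/n)^3$, and OFAT sweeps achieve it. For this purpose, varying many factors at once can gain at most a polylogarithmic factor.

The rate relies on the smoothness of the kernel and on exact outputs. The last conditional variance in \eqref{eq:innovation} is exponentially small in $l$, so finite precision limits the useful length of a sweep. We have not optimized the constants, and we do not know whether a logarithmic factor is needed in Theorem~\ref{thm:information}. Sequential designs are not covered. Finally, the results concern parameter estimation. They do not settle the question of \citet{Song2026b} on whether mixing OFAT and space-filling runs improves prediction.

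\bigskip
\begin{center}
{\Large\bf Supplementary Materials}
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

\noindent We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Besides standard matrix analysis and Girsanov's theorem, we use two published inequalities.
\begin{itemize}
\item For independent random Hermitian matrices $Z_k$ with finite exponential moments \citep[Lemma 3.4]{Tropp2012},
\begin{equation}\label{eq:tropp}
\E\tr\exp\Big(\sum_kZ_k\Big)\le\tr\exp\Big(\sum_k\log\E e^{Z_k}\Big).
\end{equation}
\item Consider a smooth family of nonsingular Gaussian distributions indexed by $\bw$ in a compact box, with information matrix $\J(\bw)$. Let the prior have a smooth density that vanishes on the boundary and has finite information matrix $\J_0$. The van Trees inequality \citep{Gill1995} states that, for every estimator and unit vector $\bc$,
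\begin{equation}\label{eq:vantrees}
\E\{\bc'(\hat\bw-\bw)\}^2\ge\frac1{\E\{\bc'\J(\bw)\bc\}+\bc'\J_0\bc},
\end{equation}
where the expectations include the prior.
\end{itemize}

\section{Two lemmas on exponential sums}

Let $n_0\le n$ be the dimension of $\V$, which is the number of distinct $\x_a$. Write $\V_s$ for $\V$ with the inner product $\langle f,\tilde f\rangle_s=\E\{\overline{f(\bxi)}\tilde f(\bxi)\}$, where $\bxi\sim\mathcal N(\mathbf 0,sI)$. The translate $f_\bv=f(\cdot+\bv)$ of any $f\in\V$ is again in $\V$. Define a Hermitian operator $Y_s(\bu)$ on $\V_s$, linear in $\bu$, by
\[
\langle f,Y_s(\bu)\tilde f\rangle_s=\frac{d}{dt}\Big|_{t=0}\langle f_{t\bu},\tilde f_{t\bu}\rangle_s
=\frac1s\E\big\{(\bu'\bxi)\overline{f(\bxi)}\tilde f(\bxi)\big\}.
\]
Then $N_s(\bu)=\|Y_s(\bu)\|$, and
\begin{equation}\label{eq:entries}
\langle\chi_a,\chi_b\rangle_s=e^{-s|\x_b-\x_a|^2/2},\qquad
\langle\chi_a,Y_s(\bu)\chi_b\rangle_s=\mathrm i\,\bu'(\x_b-\x_a)\,e^{-s|\x_b-\x_a|^2/2}.
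\end{equation}
If $\bv\sim\mathcal N(\mathbf 0,\delta I)$, then $\|f\|_{s+\delta}^2=\E\|f_\bv\|_s^2$ and $\langle f,Y_{s+\delta}(\bu)f\rangle_{s+\delta}=\E\langle f_\bv,Y_s(\bu)f_\bv\rangle_s$. Hence
\begin{equation}\label{eq:monotone}
N_{s+\delta}(\bu)\le N_s(\bu)\qquad(\delta\ge0).
\end{equation}
We also use the compact, convex and symmetric set
\[
\K_s=\{\bv\in\R^p:\ \bu'\bv\le N_s(\bu)\text{ for all }\bu\in\R^p\}.
\]

\begin{lemma}\label{lem:direction}
Let $s\ge1$ and $|\bu|=1$. Then
\[
N_s(\bu)^4\le108\,\|Y_s(\bu)\|_F^2,\qquad N_s(\bu)^2\le108\,n_0.
\]
If $\sup_{\bxi}|f(\bxi)|\le M\|f\|_s$ for all $f\in\V$, then also $N_s(\bu)^2\le4\log M$.
\end{lemma}

\begin{proof}
Write $N=N_s(\bu)$. After replacing $\bu$ by $-\bu$ if necessary, there is an $f$ with $\|f\|_s=1$ and $\langle f,Y_s(\bu)f\rangle_s=N$. A change of variables and Jensen's inequality give
\[
\|f_{t\bu}\|_s^2=\E\Big[|f(\bxi)|^2\exp\Big\{\frac{t\,\bu'\bxi}{s}-\frac{t^2}{2s}\Big\}\Big]\ge\exp\Big(tN-\frac{t^2}{2s}\Big).
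\]
In particular,
\begin{equation}\label{eq:growth}
\|f_{N\bu}\|_s^2\ge e^{N^2/2}.
\end{equation}
The left side is at most $\sup|f|^2$, which proves the last claim.

We next bound translations from above. The derivative $\partial_\bu$ acts on $\V_s$ with purely imaginary eigenvalues $\mathrm i\,\bu'\x_a$. In a Schur basis it has the form $\mathrm i\Lambda+T$, with $\Lambda$ real and diagonal and $T$ strictly upper triangular. Since $Y_s(\bu)=\partial_\bu+\partial_\bu^*=T+T^*$, the number $\tau=\|T\|_F$ satisfies $2\tau^2=\|Y_s(\bu)\|_F^2$.

Let $T_1,\dots,T_j$ be matrices whose entries have the same moduli as those of $T$. We use the classical bound (see \citealp{Gil2003}, for the case of powers)
\begin{equation}\label{eq:volterra}
\|T_1\cdots T_j\|\le\tau^j/\sqrt{j!}.
\end{equation}
To verify it, put $r_a=\sum_b|T_{ab}|^2$. For any vector $\bc$, the Cauchy--Schwarz inequality gives $|(T_i\bc)_a|^2\le r_a\sum_{b>a}|c_b|^2$. Applying this $j$ times yields
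\[
|T_1\cdots T_j\bc|^2\le|\bc|^2\sum_{a_1<\dots<a_j}r_{a_1}\cdots r_{a_j}\le|\bc|^2\tau^{2j}/j!.
\]

The matrices $T(t)=e^{-\mathrm it\Lambda}Te^{\mathrm it\Lambda}$ are of this kind, and for $t\ge0$,
\[
e^{t\partial_\bu}=e^{\mathrm it\Lambda}\sum_{j\ge0}\int_{t>t_1>\dots>t_j>0}T(t_1)\cdots T(t_j)\,dt_1\cdots dt_j .
\]
It follows from \eqref{eq:volterra} that
\[
\|e^{t\partial_\bu}\|\le\sum_{j\ge0}\frac{(t\tau)^j}{(j!)^{3/2}}
\le\Big\{\sum_{j\ge0}\frac{(t\tau)^{2j/3}}{j!}\Big\}^{3/2}=\exp\Big\{\frac32(t\tau)^{2/3}\Big\}.
\]
Since $e^{t\partial_\bu}f=f_{t\bu}$, comparison with \eqref{eq:growth} gives $N^2/2\le3(N\tau)^{2/3}$. Thus $N^4\le216\tau^2$, which is the first claim. The second follows from $\|Y_s(\bu)\|_F^2\le n_0N^2$.
\end{proof}

We need one elementary fact for the next steps. Let $F\succeq0$ be a bounded random operator with $\E F=I$, and let $\phi$ be a bounded real random variable. With $\Phi=\E(\phi F)$, expanding $\E\{(\phi I-\Phi)F(\phi I-\Phi)\}\succeq0$ gives
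\begin{equation}\label{eq:schwarz}
\{\E(\phi F)\}^2\preceq\E(\phi^2F).
\end{equation}

\begin{lemma}\label{lem:split}
Let $s,\delta>0$. There are a bounded random operator $F\succeq0$ on $\V_{s+\delta}$ with $\E F=I$, a random vector $\bv\in\K_s$, and Hermitian operators $G(\bu)$, linear in $\bu$, such that
\[
Y_{s+\delta}(\bu)=\E\{(\bu'\bv)F\}+\delta^{-1/2}G(\bu).
\]
For every orthonormal family $(\bu_k)$ in $\R^p$ and every orthogonal projection $P_r$ of rank $r$ on $\V_{s+\delta}$,
\begin{equation}\label{eq:levelone}
\sum_k\|P_rG(\bu_k)P_r\|_F^2\le2r\log n .
\end{equation}
\end{lemma}

\begin{proof}
For $\mathbf b\in\R^p$, define the positive operator $H(\mathbf b)$ on $\V_{s+\delta}$ by
$\langle f,H(\mathbf b)f\rangle_{s+\delta}=\|f_{\mathbf b}\|_s^2$. It and its derivatives are bounded in $\mathbf b$. Let $(\mathbf B_t)_{0\le t\le\delta}$ be a standard Brownian motion under a measure $\mathbb P_0$. Gaussian convolution and integration by parts give
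\begin{equation}\label{eq:H}
\E_0H(\mathbf B_\delta)=I,\qquad
Y_{s+\delta}(\bu)=\E_0\,\partial_\bu H(\mathbf B_\delta)=\delta^{-1}\E_0\{(\bu'\mathbf B_\delta)H(\mathbf B_\delta)\}.
\end{equation}

Take an orthonormal basis $(f^{(i)})$ of $\V_{s+\delta}$, and put
\[
\rho(t,\mathbf b)=\frac1{n_0}\sum_{i=1}^{n_0}\|f^{(i)}_{\mathbf b}\|_{s+\delta-t}^2 .
\]
Then $\rho(t,\mathbf B_t)$ is a bounded positive martingale that starts at $1$, and $\rho(\delta,\mathbf b)=\tr H(\mathbf b)/n_0$. By the definition of $Y$ and \eqref{eq:monotone}, we have $\partial_\bu\rho\le N_s(\bu)\rho$. Thus $\nabla\log\rho\in\K_s$ everywhere.

Change the measure to $d\mathbb P=\rho(\delta,\mathbf B_\delta)\,d\mathbb P_0$, and define
\[
F=\frac{H(\mathbf B_\delta)}{\rho(\delta,\mathbf B_\delta)},\qquad
\bv=\frac1\delta\int_0^\delta\nabla\log\rho(t,\mathbf B_t)\,dt,\qquad
\bg=\frac{\mathbf B_\delta-\delta\bv}{\sqrt\delta}.
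\]
Convexity gives $\bv\in\K_s$. By Girsanov's theorem, $\bg\sim\mathcal N(\mathbf 0,I)$ under $\mathbb P$. Also $\tr F=n_0$, so $0\preceq F\preceq nI$. Equation \eqref{eq:H} now gives $\E F=I$ and the stated decomposition, with $G(\bu)=\E\{(\bu'\bg)F\}$.

For \eqref{eq:levelone}, work on the range of $P_r$. Put $\tilde F=P_rFP_r$, $G_k=P_rG(\bu_k)P_r$ and
\[
Z=\sum_k(\bu_k'\bg)G_k-\frac12\sum_kG_k^2 .
\]
The variables $\bu_k'\bg$ are independent standard normals, so $\log\E\exp\{(\bu_k'\bg)G_k\}=G_k^2/2$. Applying \eqref{eq:tropp}, with the last term of $Z$ as a deterministic summand, gives $\E\tr e^Z\le r$.

For $0\le\phi\le n$ and real $z$, we have $\phi z\le\phi\log\phi-\phi+e^z\le\phi(\log n-1)+e^z$. Apply this to the diagonal entries of $\tilde F$ in an eigenbasis of $Z$ to get
\[
\tr(\tilde FZ)\le(\log n-1)\tr\tilde F+\tr e^Z .
\]
The left side has expectation $\frac12\sum_k\tr G_k^2$. The right side has expectation at most $r\log n$.
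\end{proof}

\section{Proof of Proposition \ref{prop:ellipsoid}}

Since $n\ge p$,
\begin{equation}\label{eq:logn}
\log n\le n/p+\log p\le(n/p)L .
\end{equation}
Let $\nu=n\sqrt L$, so that $\nu\ge n$ and $\nu^2\ge np\log n$. Set $J=\lfloor\log_2p\rfloor+1$ and
\[
s_i=1+(2^i-1)/p,\qquad m_i=900\,\nu\,2^{-i},\qquad i=0,\dots,J.
\]
Note that $s_J\le3$. We construct subspaces $\R^p=U_0\supseteq U_1\supseteq\dots\supseteq U_J$ such that
\begin{equation}\label{eq:flag}
N_{s_i}(\bu)^2\le m_i|\bu|^2\quad\text{for }\bu\in U_i,
\end{equation}
and $\dim U_i-\dim U_{i+1}\le2^i$ for $i<J$. Lemma~\ref{lem:direction} gives \eqref{eq:flag} for $i=0$.

Given $U_i$ with $i<J$, choose a maximal orthonormal family $\bu_1,\dots,\bu_d$ in $U_i$ with $N_{s_{i+1}}(\bu_k)^2>m_{i+1}$. Let $U_{i+1}$ be its orthogonal complement in $U_i$. Maximality gives \eqref{eq:flag} for $i+1$.

To bound $d$, apply Lemma~\ref{lem:split} with $s=s_i$ and $\delta=2^i/p$. If $\bv_0$ is the projection of $\bv\in\K_{s_i}$ onto $U_i$, then $|\bv_0|^2=\bv_0'\bv\le N_{s_i}(\bv_0)\le\sqrt{m_i}\,|\bv_0|$. Hence $\sum_k(\bu_k'\bv)^2\le m_i$. By \eqref{eq:schwarz} and \eqref{eq:levelone},
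\[
\sum_{k=1}^d\|Y_{s_{i+1}}(\bu_k)\|_F^2\le2nm_i+4np\,2^{-i}\log n\le1804\,\nu^22^{-i}.
\]
By Lemma~\ref{lem:direction}, each term on the left is at least $m_{i+1}^2/108=450^2\nu^24^{-i}/108$. Since $108\cdot1804<450^2$, we obtain $d\le2^i$.

Let $\Pi_i$ project onto the orthogonal complement of $U_{i+1}$ in $U_i$ for $i<J$, and let $\Pi_J$ project onto $U_J$. Since $p<2^J$, every $\Pi_i$ has rank at most $2^i$. By \eqref{eq:monotone}, \eqref{eq:flag} and the Cauchy--Schwarz inequality,
\[
N_3(\bu)^2\le\Big(\sum_{i=0}^J\sqrt{m_i}\,|\Pi_i\bu|\Big)^2\le\bu'\bS\bu,
\qquad\text{where }\bS=(J+1)\sum_{i=0}^Jm_i\Pi_i .
\]
Finally, $\tr\bS\le900(J+1)^2\nu\le900\,nL^{5/2}$. \qed

\section{From exponential sums to information and risk}\label{sec:S-info}

Divide the continuous coordinates by $4\theta_0$, and define $\V$, $N_s$ and $\K_s$ from the rescaled points. With $w_k=32\theta_0^2/\theta_k^2$, the set $\Theta$ becomes $[8,32]^p$ and
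\[
R_{ab}=Q(\z_a,\z_b)\exp\Big\{-\frac12\sum_kw_k(x_{ak}-x_{bk})^2\Big\}.
\]
Let $\J(\bw)$ be the information matrix for $\bw$.

Replacing each $w_k$ by $w_k-8\ge0$ in this formula gives a positive semidefinite matrix. Write it as the Gram matrix of vectors $\zeta_a$ in a finite-dimensional Hilbert space $\mathcal H$. Put
\[
\psi_a=\chi_a\otimes\chi_a\otimes\zeta_a\in\V_4\otimes\V_4\otimes\mathcal H,\qquad Y_k=Y_4(\e_k).
\]
By \eqref{eq:entries},
\begin{equation}\label{eq:tensor}
R_{ab}=\langle\psi_a,\psi_b\rangle,\qquad
\frac{\partial R_{ab}}{\partial w_k}=\frac12\langle\psi_a,(Y_k\otimes Y_k)\psi_b\rangle .
\end{equation}
Here and below we omit the identity on $\mathcal H$. Let $\Psi$ be the operator with columns $\psi_a$. The projection onto their span is $P=\Psi\bR^{-1}\Psi^*$, and it has rank at most $n$. The information formula \eqref{eq:fisher}, with $\bw$ as the parameter, becomes
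\begin{equation}\label{eq:J}
\bc'\J(\bw)\bc=\frac18\Big\|P\Big(\sum_kc_kY_k\otimes Y_k\Big)P\Big\|_F^2 .
\end{equation}

\begin{lemma}\label{lem:trace}
Let $m\ge\log n$, and let $\mathcal C\subseteq\R^p$ be a subspace of vectors supported on a set $\mathcal G$ of coordinates. Suppose that $N_3(\e_k)^2\le m$ for $k\in\mathcal G$, and that
\begin{equation}\label{eq:bilinear}
\Big|\sum_kc_kv_k\tilde v_k\Big|\le m|\bc|\qquad\text{for all }\bc\in\mathcal C\text{ and }\bv,\tilde\bv\in\K_3 .
\end{equation}
Let $\Pi$ project onto $\mathcal C$. Then $\tr\{\Pi\J(\bw)\}\le4nm^2$ for all $\bw\in[8,32]^p$. If $\dim\mathcal C\ge p/2$, then also $\Risk(\D)\ge cp/(nm^2)$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:split} with $s=3$ and $\delta=1$ gives $Y_k=X_k+G_k$, where $X_k=\E(v_kF)$ and $G_k=G(\e_k)$. For $k\in\mathcal G$, we have $\|Y_k\|^2\le m$ by \eqref{eq:monotone}, and $\|X_k\|^2\le m$ because $|v_k|\le N_3(\e_k)$. Write
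\begin{equation}\label{eq:three}
Y_k\otimes Y_k=X_k\otimes X_k+Y_k\otimes G_k+G_k\otimes X_k .
\end{equation}
Let $(\bc^{(i)})$ be an orthonormal basis of $\mathcal C$. We bound the three terms in turn.

\emph{The first term.} Let $(\tilde F,\tilde\bv)$ be an independent copy of $(F,\bv)$, and put $\phi_i=\sum_kc^{(i)}_kv_k\tilde v_k$. Condition \eqref{eq:bilinear} says that $\sum_i\phi_i^2\le m^2$. Also
\[
\Phi_i:=\sum_kc^{(i)}_kX_k\otimes X_k=\E(\phi_i\,F\otimes\tilde F),\qquad\E(F\otimes\tilde F)=I.
\]
By \eqref{eq:schwarz}, $\sum_i\Phi_i^2\preceq m^2I$. Therefore
\[
\sum_i\|P\Phi_iP\|_F^2\le\sum_i\tr(P\Phi_i^2)\le nm^2 .
\]

\emph{The second term.} By Bessel's inequality,
\[
\sum_i\Big\|P\Big(\sum_kc_k^{(i)}Y_k\otimes G_k\Big)P\Big\|_F^2\le\sum_{k\in\mathcal G}\|P(Y_k\otimes G_k)P\|_F^2 .
\]
Define the operator $\Omega\succeq0$ on $\V_4$ by $\tr(\Omega A)=\tr\{P(I\otimes A)\}$ for all $A$. Its trace is at most $n$. Choose an orthonormal eigenbasis $(f^{(b)})$ of $\Omega$, with eigenvalues $\omega_1\ge\omega_2\ge\dots\ge0$. In this basis, let $A_k$ be the upper triangular part of $G_k$ with the diagonal halved, so that $G_k=A_k+A_k^*$. If $P_r$ projects onto the first $r$ basis vectors, then \eqref{eq:levelone} gives
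\[
\sum_{b\le r}\sum_k\|A_kf^{(b)}\|_4^2\le\frac12\sum_k\|P_rG_kP_r\|_F^2\le r\log n .
\]
Since the $\omega_b$ decrease, summation by parts yields
\[
\sum_k\|(I\otimes A_k)P\|_F^2=\sum_b\omega_b\sum_k\|A_kf^{(b)}\|_4^2\le n\log n .
\]
The operator $P(Y_k\otimes G_k)P$ is the sum of $P(Y_k\otimes A_k)P$ and its adjoint. Hence
\[
\sum_{k\in\mathcal G}\|P(Y_k\otimes G_k)P\|_F^2\le4\sum_{k\in\mathcal G}\|Y_k\|^2\|(I\otimes A_k)P\|_F^2\le4mn\log n .
\]

\emph{The third term.} The same argument applies with the two copies of $\V_4$ exchanged and $X_k$ in place of $Y_k$. It gives the same bound.

Combining \eqref{eq:J} and \eqref{eq:three}, we obtain
\[
\tr\{\Pi\J(\bw)\}\le\tfrac38(nm^2+8mn\log n)\le4nm^2 .
\]

For the risk, fix $\mu$ and $\sigma$. Give the $w_k$ independent priors with density $\cos^2\{\pi(w-20)/24\}/12$ on $[8,32]$, for which $\J_0=(\pi^2/144)I\preceq I$. Let $d=\dim\mathcal C$. Apply \eqref{eq:vantrees} to each $\bc^{(i)}$ and use the Cauchy--Schwarz inequality:
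\[
\E|\hat\bw-\bw|^2\ge\frac{d^2}{4nm^2+d}\ge\frac{cp^2}{nm^2}.
\]
The last step uses $p/2\le d\le n$ and $m\ge\log2$. We may assume that $\hat\bth\in\Theta$, since truncation does not increase the loss. Then $|\log\hat\theta_k-\log\theta_k|\ge|\hat w_k-w_k|/64$, and the risk bound follows.
\end{proof}

\section{Proofs of Theorems \ref{thm:information} and \ref{thm:minimax}}

Use the rescaled points of Section~\ref{sec:S-info}, and take $\bS$ from Proposition~\ref{prop:ellipsoid}. Fix $j\in\{1,\dots,p\}$ and put
\[
m=3600\,nL^{5/2}/j .
\]
Then $\tr\bS\le jm/4$, and $m\ge\log n$ by \eqref{eq:logn}.

The set $\mathcal G=\{k:S_{kk}\le m\}$ omits at most $j/4$ coordinates. The matrix $(S_{ik}^2)_{i,k\in\mathcal G}$ is positive semidefinite by the Schur product theorem. Its trace is at most $m\tr\bS\le jm^2/4$, so at most $j/4$ of its eigenvalues exceed $m^2$. Let $\mathcal C$ be spanned by the remaining eigenvectors. It has codimension at most $j/2$ in $\R^p$ and does not depend on $\bw$.

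We check the conditions of Lemma~\ref{lem:trace}. For $k\in\mathcal G$, we have $N_3(\e_k)^2\le S_{kk}\le m$. Every $\bv\in\K_3$ satisfies $\bu'\bv\le|\bS^{1/2}\bu|$ for all $\bu$, and hence $|\bS^{-1/2}\bv|\le1$. Thus, for $\bc\in\mathcal C$ and $\bv,\tilde\bv\in\K_3$,
\[
\Big|\sum_kc_kv_k\tilde v_k\Big|\le\|\bS^{1/2}\operatorname{diag}(\bc)\bS^{1/2}\|_F
=\Big(\sum_{i,k}c_ic_kS_{ik}^2\Big)^{1/2}\le m|\bc|.
\]

\emph{Theorem~\ref{thm:information}.} By Cauchy interlacing, the compression of $\J(\bw)$ to $\mathcal C$ has at least $j/2$ eigenvalues that are no smaller than $\lambda_j\{\J(\bw)\}$. Lemma~\ref{lem:trace} therefore gives
\[
\lambda_j\{\J(\bw)\}\le8nm^2/j=CL^5(n/j)^3 .
\]
For an arbitrary $\bth$, rescale the coordinates separately so that all $w_k=8$. This does not change $\I$. Since $dw_k/d\beta_k=-2w_k$, we then have $\I=256\J$, and the theorem follows.

\emph{Theorem~\ref{thm:minimax}.} Taking $j=p$ in Lemma~\ref{lem:trace} gives $\Risk(\D)\ge cp/(nm^2)\ge cL^{-5}(p/n)^3$. Designs with fewer than $n$ runs are included by repeating a run. The upper bound follows from Proposition~\ref{prop:sweep}(b), proved below, because $\lfloor(n-1)/p\rfloor\ge n/(2p)$. \qed

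\section{Proof of Proposition \ref{prop:levels}}

Rescale $x_k$ so that $w_k=8$. Form $\V$ from this coordinate alone, so that its dimension is at most $m$. Absorb the correlations due to all other factors into the vectors $\zeta_a$. Then \eqref{eq:tensor} still holds, and Lemma~\ref{lem:direction} gives $\|Y_k\otimes Y_k\|\le108m$. Hence $\pm\partial\bR/\partial w_k\preceq54m\bR$. Multiplying by $|dw_k/d\beta_k|=16$ proves \eqref{eq:loewner}.

All eigenvalues of $\bR^{-1}\partial\bR/\partial\beta_k$ are thus at most $864m$ in absolute value, so $\I_{kk}\le Cnm^2$. The last claim follows from \eqref{eq:vantrees} for the single parameter $\beta_k$, with a squared-cosine prior on $[\log\theta_0,\log2\theta_0]$. \qed

\section{Proof of Proposition \ref{prop:sweep}}

Consider one sweep and omit the index $k$. With $q=e^{-2h^2/\theta^2}$, its correlation matrix has entries
\[
q^{(a-b)^2/2}=q^{a^2/2}(q^{-a})^bq^{b^2/2},\qquad a,b=0,\dots,l.
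\]
By the Vandermonde formula, its leading minor of order $i+1$ is $\prod_{0\le a<b\le i}(1-q^{b-a})$. Ratios of consecutive minors give \eqref{eq:innovation}, with $d_0=1$. If $\theta\ge\theta_0$ and $1\le i\le l$, then $t=2ih^2/\theta^2\le2$, and
\begin{equation}\label{eq:slope}
-\frac{d}{d\beta}\log\frac{d_i}{d_{i-1}}=\frac{2t}{e^t-1}\ge\frac12 .
\end{equation}

\emph{Part (a).} For runs on different axes, the correlation is the product of their correlations with the base run. The sweeps are therefore conditionally independent given the base output, whose distribution does not involve $\bth$. Thus $\I$ is diagonal, and $\I_{kk}$ is the information in the $k$-th sweep. By the Cauchy--Schwarz inequality and \eqref{eq:slope},
\[
\I_{kk}\ge\frac1{2(l+1)}\Big(\frac{d}{d\beta}\sum_{i=0}^l\log d_i\Big)^2
\ge\frac1{2(l+1)}\Big\{\frac{l(l+1)}4\Big\}^2\ge\frac{l^3}{32}.
\]

\emph{Part (b).} Let $\mathbf d$ be the vector of the $l$ successive differences of the outputs. It has mean zero and covariance $\sigma^2\Sigma(\beta)$. Let $\hat\beta$ minimize the restricted likelihood criterion
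\[
W(\beta)=\{\det\Sigma(\beta)\}^{1/l}\,\mathbf d'\Sigma(\beta)^{-1}\mathbf d
\]
over the grid $(\log\theta_0+\eta\mathbb Z)\cap[\log\theta_0,\log2\theta_0]$. Here $\eta=c_0l^{-3/2}$, and $c_0$ is a small absolute constant. The loss is always at most $(\log2)^2$, so it suffices to treat $l$ larger than an absolute constant.

\emph{Step 1: separation of two models.} Take $\beta$ and $\beta+\delta$ in the interval. Let $\gamma_0\le\dots\le\gamma_l$ be the logarithms of the eigenvalues of $\bR(\beta)^{-1}\bR(\beta+\delta)$ for the sweep. Integrating \eqref{eq:loewner} with $m=l+1$ gives
\begin{equation}\label{eq:gamma}
\max_i|\gamma_i|\le M:=1728\,l|\delta|.
\end{equation}
Put $a_i=\log\{d_i(\beta+\delta)/d_i(\beta)\}$. Let $T_0$ and $T_1$ be the lower triangular Cholesky factors of the two correlation matrices. Then $T_0^{-1}T_1$ has eigenvalues $e^{a_i/2}$ and singular values $e^{\gamma_i/2}$. By Weyl's theorem, $(a_i)$ is majorized by $(\gamma_i)$ \citep[Ch.~9]{Marshall2011}. By \eqref{eq:slope}, the sequence $(a_i)$ is monotone with gaps at least $|\delta|/2$. Hence, for every real $t$,
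\[
\sum_{i=0}^l(\gamma_i-t)^2\ge\sum_{i=0}^l(a_i-t)^2\ge\frac1{l+1}\sum_{i<j}(a_i-a_j)^2\ge\frac{l^3\delta^2}{48}.
\]

Let $\tilde\gamma_1\le\dots\le\tilde\gamma_l$ be the logarithms of the eigenvalues of $\Sigma(\beta)^{-1}\Sigma(\beta+\delta)$. Contrasts form a subspace of codimension one, so $\gamma_{i-1}\le\tilde\gamma_i\le\gamma_i$. Let $t$ be the mean of the $\tilde\gamma_i$, and put $b_i=\tilde\gamma_i-t$. We have $\sum_i|\tilde\gamma_i-\gamma_i|\le2M$ and $|\gamma_0-t|\le2M$. For large $l$, the triangle inequality therefore gives
\begin{equation}\label{eq:b}
\Big(\sum_ib_i^2\Big)^{1/2}\ge\frac{l^{3/2}|\delta|}7-4M\ge\frac{l^{3/2}|\delta|}{14},\qquad\max_i|b_i|\le2M .
\end{equation}

\emph{Step 2: error probabilities on the grid.} Under $\beta$, the ratio $W(\beta+\delta)/W(\beta)$ has the distribution of $\sum_ie^{-b_i}g_i^2/\sum_ig_i^2$, with independent standard normal $g_i$. Markov's inequality and $\sum_ib_i=0$ give
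\[
\mathbb P_\beta\{W(\beta+\delta)\le W(\beta)\}\le\E\exp\Big\{\frac14\sum_i(1-e^{-b_i})g_i^2\Big\}=\prod_i\cosh(b_i/2)^{-1/2}.
\]
Since $\log\cosh(b/2)\ge cb^2/(1+|b|)$, it follows from \eqref{eq:b} that this probability is at most $\exp\{-cl^3\delta^2/(1+l|\delta|)\}$. Consequently, for a grid point $\beta$ and any integer $j$,
\[
\mathbb P_\beta(\hat\beta=\beta+j\eta)\le e^{-c|j|}.
\]

\emph{Step 3: parameters off the grid.} Let the true value be $\beta+\delta$, where $\beta$ is a grid point and $|\delta|\le\eta$. By \eqref{eq:gamma}, $\sum_i\gamma_i^2\le Cc_0^2$. If $c_0$ is small enough, then, for the same $\mu$ and $\sigma$,
\[
\E_\beta\Big(\frac{d\mathbb P_{\beta+\delta}}{d\mathbb P_\beta}\Big)^2=\prod_{i=0}^l\{1-(e^{\gamma_i}-1)^2\}^{-1/2}\le2 .
\]
The Cauchy--Schwarz inequality and Step 2 now give
\[
\E_{\beta+\delta}(\hat\beta-\beta-\delta)^2\le\sum_{j\in\mathbb Z}(|j|+1)^2\eta^2\big(2e^{-c|j|}\big)^{1/2}\le C/l^3 .
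\]
This proves part (b). \qed

\section{Proof of Proposition \ref{prop:separated}}

Use the rescaled points of Section~\ref{sec:S-info}. Suppose that $m\ge\log n$ and that $N_1(\bu)^2\le m$ for all unit vectors $\bu$. By \eqref{eq:monotone}, $\K_3$ lies in the ball of radius $\sqrt m$. Lemma~\ref{lem:trace} then applies with $\mathcal C=\R^p$ and gives $\Risk(\D)\ge cp/(nm^2)$. It remains to show that we can take $m=C\Gamma\log^2n$ in part (a) and $m=C\log n$ in part (b).

\emph{Part (a).} If $\Gamma\ge n$, use the bound $N_1(\bu)^2\le108n$. Otherwise, the rescaled separation $d=d_{\min}/(4\theta_0)$ is at least $1/(4n^2)$. Let $f=\sum_ac_a\chi_a$ have $\|f\|_1=1$, and suppose that $c_1$ has the largest modulus. Multiplying $f$ by $\overline{\chi_1}$ does not change $|f|$, so we may assume $\x_1=\mathbf 0$.

Let $T_r$ be the Chebyshev polynomial of degree $r=\lceil\Gamma\log_2(4n)\rceil$, and define
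\[
\pi(t)=\frac{T_r\{1+(d^2-t)/(\Gamma d)^2\}}{T_r(1+\Gamma^{-2})}.
\]
The denominator is at least $\frac12(1+\Gamma^{-1})^r\ge2n$. Thus $\pi(0)=1$ and $|\pi|\le1/(2n)$ on $[d^2,\Gamma^2d^2]$. For $\bxi\sim\mathcal N(\mathbf 0,I)$, it follows that
\[
|\E\{\pi(-\nabla^2)f\}(\bxi)|=\Big|\sum_ac_a\pi(|\x_a|^2)e^{-|\x_a|^2/2}\Big|\ge|c_1|/2 .
\]

For an upper bound, Gaussian integration by parts and the norms of the Hermite polynomials give $|\E\,\partial^\alpha f|\le\sqrt{\alpha!}$ for every multi-index $\alpha$. Expanding the power of the Laplacian gives $|\E(\nabla^2)^jf|\le(2jp)^j$ for $j\ge1$. All roots of $\pi$ are real and exceed $d^2$, so its coefficient of $t^j$ has modulus at most $\binom rjd^{-2j}$. Hence $|c_1|/2\le(1+2rp/d^2)^r$, and
\[
\sup|f|\le2n(1+2rp/d^2)^r .
\]
Since $p$, $r$ and $1/d$ are bounded by fixed powers of $n$, the last part of Lemma~\ref{lem:direction} gives $N_1(\bu)^2\le C\Gamma\log^2n$.

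\emph{Part (b).} Let $K$ be the Gram matrix of the $\chi_a$ in $\V_1$. Consider the block formed by one base run and its $p$ changes. Let $\rho_k$ be the entry linking the base run to the $k$-th change. The rescaled steps are at least $1/12$, so $1-\rho_k^2\ge\kappa:=1-e^{-1/144}$. The entry linking changes $j\ne k$ is $\rho_j\rho_k$, so the quadratic form of the block is
\[
\Big|c_0+\sum_{k=1}^p\rho_kc_k\Big|^2+\sum_{k=1}^p(1-\rho_k^2)|c_k|^2\ge\frac{\kappa}{3p}\sum_{k=0}^p|c_k|^2 .
\]
Here we used $|c_0|^2\le2|c_0+\sum_k\rho_kc_k|^2+2p\sum_{k\ge1}|c_k|^2$.

For large $C_0$, entries linking different blocks are at most $\exp\{-(C_0\sqrt{\log n}-2)^2/32\}\le\kappa/(6n^2)$. Therefore $\lambda_{\min}(K)\ge\kappa/(6n)$. Every $f=\sum_ac_a\chi_a$ then satisfies
\[
\sup|f|^2\le n\sum_a|c_a|^2\le(6n^2/\kappa)\|f\|_1^2 ,
\]
and Lemma~\ref{lem:direction} gives $N_1(\bu)^2\le C\log n$. \qed

\end{document}
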